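# Group Orbit Optimization without Spurious Minima: The Sharp Exponent for the Real Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group orbit optimization (GOO) obtains the singular value decomposition (SVD) of a matrix $M$ from a *global* minimizer of an entrywise cost $\sum_{ij}f((U^\top MV)_{ij})$ over orthogonal $U,V$. We study when local minimization is enough. We prove that if $f$ is even and $C^2$, and $f(t^{1/4})$ is concave and strictly decreasing, then every second-order critical point gives an SVD. This holds for every real matrix, whatever its shape, rank and singular values, and it covers maximization of the entrywise $\ell_p$-norm for $p\ge4$. The exponent is sharp: for each $0<p<4$ with $p\ne2$ we construct a real matrix whose $\ell_p$ problem has a strict local optimum that is not global. The positive result also holds for the eigendecomposition of real positive semidefinite matrices.

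## 1. Introduction

Matrix decomposition normalizes data by removing degrees of freedom that carry no information. Zhou, Zhang and Feng [11] described this process as optimization over a group orbit. Their main theorem [11, Theorem 4.1] shows that several classical decompositions arise in this way. For the SVD of a real matrix $M$, the problem is

$$\min_{U,V\ \text{orthogonal}}\ \phi(U^\top MV),\qquad \phi(A)=\sum_{ij}f(a_{ij}). \tag{1.1}$$

If $f$ is even, $f(\sqrt t)$ is strictly concave and $f(0)\ge0$, then each global minimizer diagonalizes $M$ up to permutations. The main examples are

$$\phi_p(A)=\operatorname{sgn}(2-p)\sum_{ij}|a_{ij}|^p,\qquad p>0,\ p\ne2 .$$

Thus the $\ell_p$-norm is minimized when $p<2$ and maximized when $p>2$.

Problem (1.1) is not convex, and the theorem of [11] does not say what a local method will find. The numerical examples there rely on a heuristic global search. The closest result we know treats a single orbit and a single cost. Boumal [2] and Jin [5] proved that $\phi_4$ has no spurious local minimizer when $M$ is the identity, as conjectured by Zhai et al. [10].

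In this paper we answer the question for all real matrices and all exponents:

> For $p>0$, $p\ne2$, every local minimizer of (1.1) with cost $\phi_p$ gives an SVD, for every real $M$, if and only if $p\ge4$.

More generally, the positive statement holds for every even $C^2$ function $f$ such that $f(t^{1/4})$ is concave and strictly decreasing. It applies to second-order critical points as well as to local minimizers. The negative statement includes the range $1\le p<2$ proposed in [11]. For $2<p<4$, the $\ell_p$-norm at a strict local optimum can be an arbitrarily small fraction of the optimal one.

The difficulty with a general $M$ is that the Hessian depends on all of its singular values, which may lie on very different scales. We pass to a dual quadratic form that is *linear* in the singular values. This reduces the main inequality to partial isometries, where it can be proved by direct calculation. The counterexamples for $2<p<4$ are built from quadratic forms over finite fields.

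Section 2 fixes notation, and Section 3 introduces the cost functions and the dual form. Section 4 states the main theorem and proves its positive part. Section 5 constructs the spurious minimizers. Section 6 discusses related work, and Section 7 concludes.

## 2. Notation

### 2.1. Matrix operation notation

All matrices are real. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The entrywise $\ell_p$-norm is $\|A\|_p$, and the Schatten $p$-norm is $\|A\|_{*p}$. The all-ones vector is $\mathbf 1$.

As in [11], a matrix is *pseudo-diagonal* if it has at most one nonzero entry in each row and column. If $U^\top MV$ is pseudo-diagonal, then permuting the columns of $U,V$ and changing their signs gives an SVD of $M$.

We call $A$ and $G$ *aligned* if $GA^\top$ and $A^\top G$ are symmetric. The *cross* of a matrix is obtained by setting to zero the entry $(1,1)$ and every entry outside the first row and column. The matrix $E$ has entry $1$ at $(1,1)$ and zeros elsewhere.

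### 2.2. Group notation

The orbit of $M\in\mathbb R^{m\times n}$ is the compact manifold

$$\mathcal O(M)=\{U^\top MV:\ U\in O(m),\ V\in O(n)\}.$$

The map $(U,V)\mapsto U^\top MV$ is continuous and open onto $\mathcal O(M)$. Hence local minimizers of (1.1) correspond to local minimizers of $\phi$ on $\mathcal O(M)$.

For a pair $\xi=(X,Y)$ of skew-symmetric matrices of orders $m$ and $n$, put

$$\xi B=XB+BY .$$

The matrices $\xi A$ form the tangent space of the orbit at $A$. For $f\in C^2$, we call $A$ *critical* if $t\mapsto\phi(e^{tX}Ae^{tY})$ has zero derivative at $t=0$ for every $\xi$. We call it *second-order critical* if, in addition, all the second derivatives at $t=0$ are nonnegative. Every local minimizer is second-order critical.

## 3. Preliminaries

### 3.1. Quartic functions

**Definition 3.1 (quartic function).** An even $C^2$ function $f:\mathbb R\to\mathbb R$ is *quartic* if $t\mapsto f(t^{1/4})$ is concave and strictly decreasing on $[0,\infty)$.

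**Lemma 3.2.** *Let $f$ be quartic, and put $h=-f$ and $w(x)=h'(x)/x$ for $x\ne0$. Then $w$ is even, positive and strictly increasing in $|x|$. Moreover $h''(x)\ge3w(x)$ for $x\ne0$, while $h'(0)=0$ and $h''(0)\ge0$.*

*Proof.* Write $h(x)=\psi(x^4)$ with $\psi$ convex and strictly increasing. For $x>0$, the function $h'(x)/x^3=4\psi'(x^4)$ is positive and nondecreasing. This gives the assertions about $w$, and differentiating gives $xh''(x)\ge3h'(x)$. The assertions at $0$ follow from evenness and continuity. ∎

**Example 3.3.** The functions $-|x|^p$ for $p\ge4$, $x^2/2-\cosh x$ and $x^2-e^{x^2}$ are quartic. Adding a multiple of $x^2$ to $f$ changes $\phi$ by a constant on each orbit, so our positive results also apply to $-\cosh x$ and $-e^{x^2}$.

### 3.2. Variations along an orbit

**Lemma 3.4 (first and second variation).** *Let $f=-h$ be $C^2$ and let $G=[h'(a_{ij})]$. Then $A$ is critical if and only if $A$ and $G$ are aligned. For $T=\xi A$,*

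$$\frac{d^2}{dt^2}\Big|_{t=0}\phi(e^{tX}Ae^{tY})=\langle\xi A,\xi G\rangle-\sum_{ij}h''(a_{ij})T_{ij}^2. \tag{3.1}$$

*Proof.* The curve has velocity $T$ and acceleration $XT+TY$ at $t=0$. The first derivative of $\phi$ is $-\langle G,T\rangle=-\langle GA^\top,X\rangle-\langle A^\top G,Y\rangle$, which gives the first assertion. Formula (3.1) follows from $\langle G,XT+TY\rangle=-\langle\xi G,T\rangle$. ∎

### 3.3. The dual form

Let $A$ and $G$ be aligned. After transposing if necessary, assume $m\le n$. By the simultaneous SVD of Eckart and Young [3], there are orthonormal bases $(u_k)$ of $\mathbb R^m$ and $(v_l)$ of $\mathbb R^n$ such that

$$A=\sum_{k=1}^m\sigma_ku_kv_k^\top,\qquad G=\sum_{k=1}^m\gamma_ku_kv_k^\top,\qquad \sigma_1\ge\dots\ge\sigma_m\ge0,\quad\gamma_k\in\mathbb R .$$

Indeed, in singular bases of $A$, alignment makes $G$ block diagonal, with a symmetric block for each positive singular value of $A$. One diagonalizes these blocks and takes an SVD of the remaining one.

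Consider the following orthonormal matrices $B_\alpha$, which we call *modes*. Each comes with a linear form $\alpha$ on $\mathbb R^m$ and a coordinate $\xi_\alpha$. Here $X_{kl}=u_k^\top Xu_l$ and $Y_{kl}=v_k^\top Yv_l$.

| Type | Indices | $B_\alpha$ | $\alpha(d)$ | $\xi_\alpha$ |
|---|---|---|---|---|
| symmetric | $k<l\le m$ | $(u_kv_l^\top+u_lv_k^\top)/\sqrt2$ | $d_k-d_l$ | $(Y_{kl}-X_{kl})/\sqrt2$ |
| skew | $k<l\le m$ | $(u_kv_l^\top-u_lv_k^\top)/\sqrt2$ | $d_k+d_l$ | $(Y_{kl}+X_{kl})/\sqrt2$ |
| rectangular | $k\le m<l$ | $u_kv_l^\top$ | $d_k$ | $Y_{kl}$ |

The numbers $\xi_\alpha$ can be prescribed independently. For every $D=\sum_kd_ku_kv_k^\top$, multiplication gives

$$\xi D=\sum_\alpha\alpha(d)\,\xi_\alpha B_\alpha . \tag{3.2}$$

**Definition 3.5 (dual form).** With $G$ fixed, let

$$S_D(Z)=\sup_\xi\big\{2\langle Z,\xi D\rangle-\langle\xi D,\xi G\rangle\big\}\in[0,\infty].$$

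Note that $S_D(sZ)=s^2S_D(Z)$ for $s\neq0$.

**Lemma 3.6 (linearity in the singular values).** *Let $Q_j=\sum_{k\le j}u_kv_k^\top$ and $\sigma_{m+1}=0$. With the convention $0\cdot\infty=0$,*

$$S_A(Z)=\sum_{j=1}^m(\sigma_j-\sigma_{j+1})\,S_{Q_j}(Z).$$

*Proof.* Put $Z_\alpha=\langle Z,B_\alpha\rangle$. If $d_1\ge\dots\ge d_m\ge0$, then every $\alpha(d)$ is nonnegative, and (3.2) gives

$$S_D(Z)=\sum_\alpha\alpha(d)\,\sup_{s\in\mathbb R}\big(2Z_\alpha s-\alpha(\gamma)s^2\big). \tag{3.3}$$

The suprema do not depend on $d$. Now use $A=\sum_j(\sigma_j-\sigma_{j+1})Q_j$. ∎

## 4. Local Minima of Group Orbit Optimization

**Theorem 4.1 (SVD induced from local optimization).**

1. *Let $f$ be quartic and $M\in\mathbb R^{m\times n}$. Every second-order critical point of $\phi$ on $\mathcal O(M)$ is pseudo-diagonal and is a global minimizer. In particular, this holds for $\phi_p$ with $p\ge4$.*
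2. *Let $0<p<4$ and $p\neq2$. There is a real square matrix $A$ that is a strict local minimizer of $\phi_p$ on $\mathcal O(A)$, but is neither pseudo-diagonal nor a global minimizer. If $2<p<4$, the ratio $\|A\|_p/\|A\|_{*p}$ can be made arbitrarily small.*

We prove part 1 in Sections 4.1 and 4.2, and part 2 in Section 5.

### 4.1. The cross inequality

The next lemma uses only alignment. The cost function plays no role in it.

**Lemma 4.2 (cross inequality).** *Let $A$ and $G$ be aligned. Let $K$ be the cross of $G$, and put $\lambda=\sqrt2\,\|K\|$. Then*

$$S_A(\lambda E)+S_A(K)\ \ge\ \langle A,K\rangle .$$

*Proof.* By Lemma 3.6, it suffices to prove the inequality with $A$ replaced by $Q=Q_j$. In the bases $(u_k)$ and $(v_l)$,

$$Q=\begin{pmatrix}I_j&0\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}\Gamma&0\\0&\Delta\end{pmatrix},$$

with $\Gamma$ diagonal. Let $e$ and $e'$ be the first standard basis vectors of $\mathbb R^m$ and $\mathbb R^n$, so that $E=ee'^\top$. Write them in the new bases as

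$$e=(x,\mu\hat x),\qquad e'=(y,\nu\hat y),\qquad x,y\in\mathbb R^j,\quad\mu,\nu\ge0.$$

Here $\hat x$ is a unit vector if $\mu>0$ and is zero otherwise, and likewise for $\hat y$ and $\nu$. Put $\delta=\hat x^\top\Delta\hat y$ and $g=e^\top Ge'=x^\top\Gamma y+\mu\nu\delta$. Then $K=ee^\top G+Ge'e'^\top-2gE$.

*Step 1: two completions of $Q$.* Define

$$Q_\pm=\begin{pmatrix}I_j&0\\0&\pm\hat x\hat y^\top\end{pmatrix},\qquad t_\pm=e^\top Q_\pm e'=x^\top y\pm\mu\nu,\qquad\Lambda_\pm=\langle Q_\pm,K\rangle .$$

Then $\langle Q,K\rangle=\frac12(\Lambda_++\Lambda_-)$. Since $Q_\pm$ is a contraction, its cross has squared norm at most $2(1-t_\pm^2)$. By the Cauchy–Schwarz inequality,

$$\Lambda_\pm\le\lambda\sqrt{1-t_\pm^2}. \tag{4.1}$$

Let $T_\pm=E-(Q_\pm e')(Q_\pm^\top e)^\top$. The cross of $T_\pm$ is $-t_\pm$ times the cross of $Q_\pm$. Hence

$$\langle E,T_\pm\rangle=1-t_\pm^2,\qquad\langle K,T_\pm\rangle=-t_\pm\Lambda_\pm . \tag{4.2}$$

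We have $Q_\pm e'=(y,\pm\nu\hat x)$ and $Q_\pm^\top e=(x,\pm\mu\hat y)$, so

$$T_\pm=\begin{pmatrix}\Omega&z_\pm\hat y^\top\\\mp\hat xz_\pm^\top&0\end{pmatrix},\qquad\Omega=xy^\top-yx^\top,\quad z_\pm=\nu x\mp\mu y .$$

*Step 2: an identity for $\Lambda_\pm$.* Put

$$\omega=\langle\Omega,\Omega\Gamma\rangle=\|y\|^2x^\top\Gamma x+\|x\|^2y^\top\Gamma y-2(x^\top y)\,x^\top\Gamma y .$$

Using $\|x\|^2+\mu^2=\|y\|^2+\nu^2=1$ and the formula for $K$, we find

$$\begin{aligned}
\omega+z_\pm^\top\Gamma z_\pm&=x^\top\Gamma x+y^\top\Gamma y-2t_\pm x^\top\Gamma y,\\
\|z_\pm\|^2&=\mu^2+\nu^2\mp2\mu\nu t_\pm,\\
\Lambda_\pm&=x^\top\Gamma x+y^\top\Gamma y\pm(\mu^2+\nu^2)\delta-2gt_\pm .
\end{aligned}$$

Therefore

$$\Lambda_\pm=\omega+z_\pm^\top\Gamma z_\pm\pm\delta\|z_\pm\|^2 . \tag{4.3}$$

If $\omega<0$, large multiples of $\xi=(\operatorname{diag}(\Omega,0),0)$ show that $S_Q\equiv\infty$, and there is nothing to prove. We assume $\omega\ge0$ from now on.

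*Step 3: test directions.* Let $s_+,s_-$ be real numbers, equal if $\mu\nu=0$. Put

$$\bar s=\tfrac12(s_++s_-),\qquad b=\tfrac12(s_+z_++s_-z_-),\qquad c=\tfrac12(s_-z_--s_+z_+),$$

and define $\xi=(X,Y)$ by

$$X=\begin{pmatrix}\bar s\,\Omega&-c\hat x^\top\\\hat xc^\top&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&b\hat y^\top\\-\hat yb^\top&0\end{pmatrix}. \tag{4.4}$$

Then $\xi Q=\frac12(s_+T_++s_-T_-)$. Note that $c=0$ if $\mu=0$, and $b=0$ if $\nu=0$. In all cases, block multiplication and (4.3) give

$$\begin{aligned}
\langle\xi Q,\xi G\rangle&=\bar s^2\omega+b^\top\Gamma b+c^\top\Gamma c-2\delta\,b^\top c\\
&=\bar s^2\omega+\tfrac12\sum_\pm s_\pm^2(\Lambda_\pm-\omega)\ \le\ \tfrac12\sum_\pm s_\pm^2\Lambda_\pm .
\end{aligned}$$

Consequently, for every $Z$,

$$S_Q(Z)\ge\sum_\pm\Big(s_\pm\langle Z,T_\pm\rangle-\tfrac12s_\pm^2\Lambda_\pm\Big).$$

Take $s_\pm=-t_\pm$ for $Z=K$, and $s_\pm=(1-t_\pm^2)^{1/2}$ for $Z=\lambda E$. Both choices are allowed, because $t_+=t_-$ when $\mu\nu=0$. By (4.1) and (4.2),

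$$S_Q(K)\ge\tfrac12\sum_\pm t_\pm^2\Lambda_\pm,\qquad S_Q(\lambda E)\ge\tfrac12\sum_\pm(1-t_\pm^2)\Lambda_\pm .$$

The right-hand sides add up to $\langle Q,K\rangle$. ∎

### 4.2. Singular value decomposition

**Lemma 4.3 (a largest entry is isolated).** *Let $f$ be quartic and let $A\ne0$ be second-order critical. An entry of $A$ of largest modulus is the only nonzero entry in its row and column.*

*Proof.* Permute rows and columns so that the entry is $a_{11}$. Let $G=[h'(a_{ij})]$, and put $w_{ij}=w(a_{ij})$ on the support of $A$. By Lemma 3.2, $G$ has the same support as $A$, and there $g_{ij}=w_{ij}a_{ij}$ with $0<w_{ij}\le w_{11}$. All sums below run over this support.

By (3.1) and Lemma 3.2, every $T=\xi A$ satisfies $\langle\xi A,\xi G\rangle\ge3\sum w_{ij}T_{ij}^2$. Completing the square, we obtain

$$S_A(Z)\le\frac13\sum\frac{Z_{ij}^2}{w_{ij}} \tag{4.5}$$

whenever $Z$ vanishes outside the support. In particular, the cross $K$ of $G$ satisfies

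$$S_A(K)\le\tfrac13\langle A,K\rangle .$$

Since $\langle G,\xi A\rangle=0$ for all $\xi$, we have $S_A(E)=S_A(E-sG)$ for every real $s$. Thus (4.5) gives

$$3S_A(E)\le\min_s\Big(\frac1{w_{11}}-2sa_{11}+s^2\langle A,G\rangle\Big)<\frac1{w_{11}} .$$

Finally, $w_{ij}\le w_{11}$ implies $\|K\|^2\le w_{11}\langle A,K\rangle$. If $K\ne0$, Lemma 4.2 now yields

$$\langle A,K\rangle\le2\|K\|^2S_A(E)+S_A(K)<\tfrac23\langle A,K\rangle+\tfrac13\langle A,K\rangle ,$$

a contradiction. So $K=0$, and the cross of $A$ vanishes as well. ∎

*Proof of Theorem 4.1, part 1.* Let $A\neq 0$ be second-order critical. By Lemma 4.3, after permutations $A=(a_{11})\oplus A'$. Using only rotations that fix the first coordinates, we see that $A'$ is second-order critical on its own orbit. By induction on $\min(m,n)$, the matrix $A$ is pseudo-diagonal.

The nonzero entries of a pseudo-diagonal matrix in $\mathcal O(M)$ are the nonzero singular values of $M$, up to sign. So $\phi$ takes the same value at all such matrices. A global minimizer exists by compactness and is second-order critical, so this value is the global minimum. ∎

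### 4.3. Eigendecomposition

The same argument applies to the one-matrix problem behind principal component analysis.

**Corollary 4.4.** *Let $f$ be quartic and let $M$ be real, symmetric and positive semidefinite. Every second-order critical point of $\phi$ on $\{U^\top MU:U\in O(n)\}$ is diagonal.*

*Proof.* The admissible pairs are now $\xi=(X,-X)$, and we restrict the supremum defining $S_D$ to them. At a critical point, the symmetric matrices $A$ and $G$ commute, so we may take $u_k=v_k$. Only symmetric modes occur, and Lemma 3.6 holds with the same proof.

In Lemma 4.2 we have $x=y$, $\mu=\nu$ and $\hat x=\hat y$. Hence $\Omega=0$, $z_+=0$ and $b=c$. The pair (4.4) therefore satisfies $Y=-X$, and the lemma remains valid.

A positive semidefinite matrix has an entry of largest modulus on its diagonal. A simultaneous permutation moves it to $(1,1)$, and the proof of Lemma 4.3 isolates it. The remaining block is positive semidefinite, so induction applies. ∎

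## 5. Examples of Spurious Local Minima

### 5.1. Exponents below two

**Lemma 5.1 (Fano plane).** *Let $N$ be the $7\times7$ line–point incidence matrix of the Fano plane. For every $0<p<2$, it is a strict local minimizer of $\phi_p$ on $\mathcal O(N)$ and is not a global minimizer.*

*Proof.* We have $N^\top N=2I+J$, where $J=\mathbf 1\mathbf 1^\top$. The singular values are $3$ and six copies of $\sqrt2$. Since $\phi_p(N)=21>3^p+6\cdot2^{p/2}$, the matrix $N$ is not a global minimizer.

Suppose that a tangent vector $T=XN+NY$ vanishes wherever $N$ does. Put $y=Y^\top\mathbf 1$. Then

$$N^\top T+T^\top N=JY-YJ=\mathbf 1y^\top+y\mathbf 1^\top .$$

For distinct points $j,l$ on a line $i$, this reads $T_{ij}+T_{il}=y_j+y_l$. Each line has three points, so $T_{ij}=y_j$ on the support of $N$. The diagonal entries then give $6y_j=2y_j$. Hence $T=0$.

It follows that there is $c>0$ with the following property. If $B\in\mathcal O(N)$ and $\varepsilon=\|B-N\|>0$ is small, the entries of $B$ outside the support of $N$ have Euclidean norm at least $c\varepsilon$. Their $\ell_p$-norm is at least as large. Also $\|B\|=\|N\|$ gives $\langle N,B-N\rangle=-\varepsilon^2/2$. Taylor expansion on the support of $N$ now yields

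$$\phi_p(B)-\phi_p(N)\ge(c\varepsilon)^p+p\langle N,B-N\rangle-O(\varepsilon^2)>0 .\qquad∎$$

### 5.2. Exponents between two and four

Fix $2<p<4$ and an integer $d$ with $(d-1)(p-2)>2$. Let $q$ be an odd prime. Asymptotic notation refers to $q\to\infty$ with $p,d$ fixed, and is uniform in everything else. Put

$$\kappa=q^d,\qquad r=\frac{q^d-1}{q-1}.$$

Then $\kappa\le qr$ and $q^2r^{2-p}\to0$.

Let $\mathcal L$ and $\mathcal Q$ be the spaces of homogeneous linear and quadratic polynomials in $d$ variables over $\mathbb F_q$. For each of the $r$ one-dimensional subspaces $\ell\subset\mathcal L$, let $H_\ell=\ell\cdot\mathcal L\subset\mathcal Q$. This subspace has $\kappa$ elements.

Let $\eta(y)$ be the number of $\ell$ with $y\in H_\ell$. Then $\eta(0)=r$. For $y\neq0$, unique factorization gives $\eta(y)\le2$, and $\eta(y)=1$ exactly for the $\kappa-1$ nonzero scalar multiples of squares. Define

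$$a=\tfrac23\,\mathbb I_{\{0\}}+\frac{\eta}{3r}.$$

Thus $a(0)=1$, and $0\le a(y)\le1/r$ for $y\ne0$.

Our matrices are indexed by the additive group $\mathcal L\times\mathcal Q$.

- $N$ is the $0/1$ matrix with $N_{ss'}=1$ exactly when $s'-s=(x,x^2)$ for some $x\in\mathcal L$.
- For an even function $c$ on $\mathcal Q$, the symmetric matrix $C_c$ has entry $c(y)$ when $s'-s=(0,y)$, and zeros elsewhere.

The example is

$$A=NC_a,\qquad\text{that is,}\qquad A_{ss'}=a(y)\ \text{ when }\ s'-s=(x,x^2+y).$$

We use the cost $f(t)=-|t|^p/p$, a positive multiple of the one defining $\phi_p$. Then $G=NC_b$ with $b=a^{p-1}$, and we put $w_{ss'}=A_{ss'}^{p-2}$. The matrices $N,N^\top,C_a,C_b$ are translation invariant, so they commute. Hence $A$ and $G$ are aligned, and $A$ is critical.

#### 5.2.1. Singular values

A character of $\mathcal L\times\mathcal Q$ has the form $(x,y)\mapsto\exp\big(2\pi i(\tau(x)+\beta(y))/q\big)$ with $\tau,\beta$ linear. Let

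$$\operatorname{rad}\beta=\{x:\beta(xx')=0\text{ for all }x'\in\mathcal L\},\qquad j=\dim\operatorname{rad}\beta .$$

We say that the character has *level $j$* if $\tau$ vanishes on $\operatorname{rad}\beta$, and is *null* otherwise. The trivial character is the only one of level $d$.

Expanding the squared modulus of the Gauss sum shows that the eigenvalue of $N^\top N$ on a character is

$$\sum_{x,z\in\mathcal L}e^{2\pi i(\tau(z)+\beta(2xz+z^2))/q}=\kappa\sum_{z\in\operatorname{rad}\beta}e^{2\pi i\tau(z)/q}.$$

This equals $\kappa q^j$ on level $j$, and $0$ on null characters.

The functional $\beta$ vanishes on $H_\ell$ exactly when $\ell\subset\operatorname{rad}\beta$. There are $n_j=(q^j-1)/(q-1)$ such $\ell$. So the eigenvalue of $C_a$ is

$$\hat a_j=\frac23+\frac{\kappa n_j}{3r}.$$

Put $\theta=\frac12(2/(3r))^{p-1}$, so that $\theta r\le\theta\kappa\to0$. The function $b$ agrees with $(1-\theta r)\mathbb I_{\{0\}}+\theta\eta$ except at the $\kappa-1$ points where $\eta=1$. At those points the difference is at most $\theta$ in modulus. So the eigenvalue of $C_b$ is

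$$\hat b=(1+o(1))(1+\theta\kappa n_j).$$

Choose a real orthonormal basis $(v_k)$ of normalized real and imaginary parts of characters. Put $u_k=Nv_k/\|Nv_k\|$, or $u_k=v_k$ in the null case. Each $u_k$ has the same level as $v_k$, and these bases give a simultaneous SVD of $A$ and $G$. On level $j$,

$$\sigma_k=\sqrt{\kappa q^j}\,\hat a_j,\qquad\gamma_k=\sqrt{\kappa q^j}\,\hat b ,$$

and both vanish in the null case. We order the bases by decreasing level, with the null vectors last.

Let $P$ be the orthogonal projection onto level $0$. Let $\Psi$ be the symmetric matrix that acts as $0$ on level $0$, as $\hat a_j$ on level $j\ge1$, and as $2/3$ on null characters.

**Lemma 5.2.** *For large $q$, every mode with $\alpha(\sigma)>0$ has $\alpha(\gamma)>0$. Thus $S_A$ is a finite positive semidefinite quadratic form. Moreover,*

$$S_A(Z)\le(1+o(1))\Big[\frac1{6\kappa}\big\|P(N^\top Z-Z^\top N)P\big\|^2+\langle Z,\Psi Z+Z\Psi\rangle\Big], \tag{5.1}$$

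*and the first term in the brackets is at most $\frac23\|Z\|^2$.*

*Proof.* Consider a mode with indices $k<l$ and $\alpha(\sigma)>0$, and let $j$ be the level of $k$. If $l$ also has level $j$, then $\sigma_k=\sigma_l$, so the mode is skew. Otherwise $\sigma_l/\sigma_k$ and $\gamma_l/\gamma_k$ are $O(q^{-1/2})$. In both cases $\alpha(\gamma)>0$ and

$$\alpha(\sigma)/\alpha(\gamma)\le(1+o(1))\hat a_j .$$

By (3.3),

$$S_A(Z)=\sum_{\alpha(\sigma)>0}\frac{\alpha(\sigma)}{\alpha(\gamma)}Z_\alpha^2. \tag{5.2}$$

On level $0$ we have $u_k=Nv_k/\sqrt\kappa$. So the sum of $Z_\alpha^2$ over the skew modes within level $0$ is $\frac1{4\kappa}\|P(N^\top Z-Z^\top N)P\|^2$, and this sum is at most $\|Z\|^2$. Since $\hat a_0=2/3$, these modes give the first term of (5.1).

For every other mode in (5.2), we have $\hat a_j\le\Psi_k+\Psi_l$, where $\Psi_k$ is the eigenvalue of $\Psi$ on $u_k$ and $v_k$. These modes are bounded by the second term, because

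$$\langle Z,\Psi Z+Z\Psi\rangle=\sum_{k,l}(\Psi_k+\Psi_l)(u_k^\top Zv_l)^2 .\qquad∎$$

#### 5.2.2. Bounds on the dual form

We treat the large and the small entries of $A$ separately.

**Lemma 5.3 (large entries).** *If $Z$ vanishes outside the support of $N$, then $S_A(Z)\le(\frac13+o(1))\|Z\|^2$.*

*Proof.* The matrix $N$ is diagonal in the bases $(u_k),(v_k)$, so it is orthogonal to all modes. Subtracting a multiple of $N$ therefore leaves $S_A(Z)$ unchanged, and we may assume that the entries of $Z$ sum to zero.

Within the matrices supported on the support of $N$, decompose orthogonally

$$Z=Z_\parallel+Z_\perp,\qquad Z_\parallel=\operatorname{diag}(\rho)N+N\operatorname{diag}(\rho'),\qquad Z_\perp\mathbf 1=Z_\perp^\top\mathbf 1=0 .$$

Since the entries of $Z_\parallel$ sum to zero, we can choose $\rho,\rho'\perp\mathbf 1$.

*The first term of (5.1).* The matrix

$$PN^\top Z_\parallel P=PN^\top\operatorname{diag}(\rho)NP+\kappa P\operatorname{diag}(\rho')P$$

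is symmetric, so only $Z_\perp$ contributes.

For $x\ne x'$, the pair $(x-x',x^2-x'^2)$ determines $x+x'$, and hence $x$ and $x'$. Thus two distinct columns of $N$ have at most one common nonzero row. Each row of $N$ has $\kappa$ ones and the rows of $Z_\perp$ sum to zero, so

$$\|N^\top Z_\perp-Z_\perp^\top N\|^2=\sum_s\ \sum_{s',s'':\,N_{ss'}=N_{ss''}=1}\big((Z_\perp)_{ss'}-(Z_\perp)_{ss''}\big)^2=2\kappa\|Z_\perp\|^2 .$$

The first term is therefore at most $\frac13\|Z_\perp\|^2$.

*The second term of (5.1).* Let $P_\ell$ and $P'_\ell$ be the orthogonal projections that average over the cosets of $\{0\}\times H_\ell$ and of $\ell\times H_\ell$, respectively. Comparing eigenvalues on characters gives

$$\Psi\preceq\frac23\sum_\ell P_\ell+\frac{\kappa}{3r}\sum_\ell P'_\ell .$$

Let $z$ be a row or a column of $Z$. It is supported on a translate of $\pm\{(x,x^2):x\in\mathcal L\}$. The points of this set lie in distinct cosets of $\{0\}\times H_\ell$. Two of them lie in the same coset of $\ell\times H_\ell$ exactly when $x-x'\in\ell$. Hence

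$$\|P_\ell z\|^2=\frac{\|z\|^2}{\kappa},\qquad\sum_\ell\|P'_\ell z\|^2=\frac{(r-1)\|z\|^2+(\mathbf 1^\top z)^2}{q\kappa}.$$

It follows that $z^\top\Psi z\le(\mathbf 1^\top z)^2/(3\kappa)+2\|z\|^2/q$. Summing over rows and columns,

$$\langle Z,\Psi Z+Z\Psi\rangle\le\frac{\|Z\mathbf 1\|^2+\|Z^\top\mathbf 1\|^2}{3\kappa}+\frac4q\|Z\|^2 .$$

Put $\zeta=(\rho,\rho')$ and

$$R=\begin{pmatrix}\kappa I&N\\N^\top&\kappa I\end{pmatrix}\succeq0 .$$

Then $\|Z_\parallel\|^2=\zeta^\top R\zeta$ and $(Z\mathbf 1,Z^\top\mathbf 1)=R\zeta$. On $\mathbf 1^\perp$, the singular values of $N$ are at most $\sqrt{\kappa q^{d-1}}=\kappa q^{-1/2}$. Therefore

$$\|R\zeta\|^2\le\kappa(1+q^{-1/2})\|Z_\parallel\|^2 .$$

The second term is thus at most $\frac13\|Z_\parallel\|^2+o(1)\|Z\|^2$. Adding the two bounds proves the lemma. ∎

**Lemma 5.4 (small entries).** *If $Z$ is supported where $0<A_{ss'}<1$, then $S_A(Z)=O(q^2)\|Z\|^2$.*

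*Proof.* Let $\mathcal R$ be the set of products of two nonzero linear forms, which is the support of $a$ with $0$ removed. We have $\Psi\preceq C_a$. The compression of $C_a$ to the possible support of a row or column of $Z$ is a direct sum of copies of the matrix $[a(y-y')]_{y,y'\in\mathcal R}$. By (5.1), it suffices to show that this symmetric nonnegative matrix has row sums at most $q^2$.

The row sum at $y=x_1x_2$ equals

$$\frac23+\frac1{3r}\sum_\ell|\mathcal R\cap(y+H_\ell)| .$$

At most two subspaces $\ell$ contain a factor of $y$, and each contributes at most $\kappa$ to the inner sum.

For any other $\ell$, the product $x_1x_2$ is nonzero modulo $\ell$, and the quotient is a polynomial ring in $d-1$ variables. By unique factorization, each element of $\mathcal R\cap(y+H_\ell)$ can be written as $x_1'x_2'$ with $x_1'\in x_1+\ell$ and $x_2'\in x_2+\ell$. There are at most $q^2$ such elements.

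The row sum is therefore at most $\frac23+\frac23q+\frac13q^2\le q^2$. ∎

#### 5.2.3. Local optimality

*Proof of Theorem 4.1, part 2.* Lemma 5.1 covers $0<p<2$. For $2<p<4$, take the matrix $A$ constructed above.

Let $Z$ vanish outside the support of $A$. Write $Z=Z_0+Z_1$, where $Z_0$ is its part on the support of $N$. There $w=1$, while $w\le r^{2-p}$ on the support of $Z_1$. Since $q^2r^{2-p}\to0$, Lemma 5.4 gives

$$S_A(Z_1)\le o(1)\sum\frac{(Z_1)_{ss'}^2}{w_{ss'}} .$$

Lemma 5.3 and the triangle inequality for $\sqrt{S_A}$ then give

$$S_A(Z)\le\Big(\frac13+o(1)\Big)\sum\frac{Z_{ss'}^2}{w_{ss'}}, \tag{5.3}$$

with sums over the support of $A$.

Let $T=\xi A\ne0$. Put $L=\langle\xi A,\xi G\rangle$ and $\Theta=\sum w_{ss'}T_{ss'}^2$. By (3.2) and Lemma 5.2, $L>0$. Apply (5.3) to $Z_{ss'}=w_{ss'}T_{ss'}$, and use the pair $\xi/3$ in the definition of $S_A$. This yields

$$\tfrac23\Theta-\tfrac19L\le S_A(Z)\le\big(\tfrac13+o(1)\big)\Theta ,$$

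so $\Theta\le(\frac13+o(1))L$. By (3.1), the second derivative of the cost in the direction $T$ is

$$L-(p-1)\Theta\ge\Big(\frac{4-p}3-o(1)\Big)L>0$$

for large $q$. The Hessian on the orbit is positive definite at the critical point $A$, so $A$ is a strict local minimizer.

It remains to compare values. Let $n$ be the order of $A$. Since $\sum_{y\ne0}a(y)\le\kappa/3$,

$$\|A\|_p^p=n\kappa\sum_ya(y)^p\le n\kappa\big(1+r^{1-p}\kappa\big)=(1+o(1))\,n\kappa .$$

Also $\|A\|^2\ge n\kappa$, so Jensen's inequality gives $\|A\|_{*p}^p\ge n\kappa^{p/2}$. Hence $\|A\|_p/\|A\|_{*p}\to0$. A diagonal matrix in the orbit has $\ell_p$-norm $\|A\|_{*p}$, so for large $q$ the matrix $A$ is neither a global minimizer nor pseudo-diagonal. ∎

**Remark 5.5 (stability of the examples).** Repeated singular values are not essential. Take a small closed ball around $A$, and consider the compact set of pairs $(U,V)$ for which $U^\top AV$ lies in it. On the boundary of this set, the cost exceeds $\phi_p(A)$ by a fixed amount. By uniform continuity, for every $M$ near $A$ the minimum of $\phi_p(U^\top MV)$ over this set is attained in its interior and is not global. Spurious local minimizers therefore occur for an open set of matrices $M$.

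## 6. Related work

The GOO formulation and the global result for general $f$ are from [11]. For fourth-power criteria, the connection between rotating a matrix from both sides and diagonalizing it appears earlier in multiway data analysis; see Kiers [6] and Henrion and Andersson [4].

Zhai et al. [10] conjectured that the signed permutations are the only local maximizers of the $\ell_4$-norm on $O(n)$. Boumal [2] proved this, and Jin [5] gave an independent proof. Their qualitative result is the case $M=I$, $f(x)=-x^4$ of Theorem 4.1, part 1.

Two ingredients of our proof appear in [5]: pivoting at a largest entry, and the direction $E-(Qe')(Q^\top e)^\top$ at an orthogonal matrix $Q$. Our matrices $T_\pm$ are this direction for the completions $Q_\pm$. What allows us to treat arbitrary singular values is the combination of Lemma 3.6 with the cross inequality.

Banica and Nechita [1] studied the opposite extremal problem for entrywise norms on $O(n)$, in which flat matrices are optimal, and used matrices from designs as examples. The decomposition (3.2) is standard in the study of gradient flows for the SVD; see, for example, Smith [9]. Evaluating character sums over the graph of a quadratic map, as in Section 5.2.1, is classical [8].

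Under the hypotheses of Theorem 4.1, part 1, every critical point that does not give an SVD has a direction of strictly negative curvature. This is the strict saddle condition used by Lee et al. [7] in their analysis of first-order methods with random initialization.

## 7. Conclusion

We have strengthened the real SVD case of the GOO theorem from global minimizers to all second-order critical points, for every quartic cost and every real matrix. Among the costs $\phi_p$, the absence of spurious local minimizers for all real matrices holds exactly when $p\ge4$. For quartic costs, the positive result also covers the eigendecomposition of real positive semidefinite matrices.

We have not determined the sharp exponent for that eigendecomposition problem. We also have not treated the complex SVD or the other decompositions considered in [11].
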